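# Capacity Formula and Capacity Collapse for Non-Binary Associative Memory on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kumar, Salavati and Shokrollahi proposed an associative memory whose $n$ neurons take $S$ integer levels and whose patterns are the solutions of a sparse system $Hx=b$. A pigeonhole argument shows that for large $S$ some $b$ gives exponentially many patterns. We ask how many patterns this memory actually holds. Here $H$ is a random $m\times n$ zero-one matrix with fixed column weight $d_p\ge3$ and row weight $d_c>d_p$, and $b$ is chosen optimally after $H$ is drawn.

With high probability the capacity is at most $\Lambda^m e^{o(n)}$, where $\Lambda$ is the best constant in a Hausdorff–Young inequality on $S$ consecutive integers. For even $d_c$ this bound is attained, except possibly for finitely many triples $(S,d_p,d_c)$. None of these triples meets the sufficient condition of the original construction. If only point masses attain $\Lambda$, then with high probability the number of patterns is bounded by a constant, simultaneously for all $b$. For $m=n/2$, the change from bounded to exponential capacity occurs at $S=\Theta(\sqrt{d_c})$. The main step is a symmetry theorem for the extremal functions.

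## I. INTRODUCTION

A coding theorem has two halves, a construction and a converse, and the capacity is where they meet. For the Hopfield network [2] storing random patterns, McEliece et al. [3] found that the capacity is of order $n/\log n$. Networks that store structured patterns can hold exponentially many, but work on them has concentrated on constructions.

Kumar, Salavati and Shokrollahi [1] use $n$ neurons with states in $\mathcal S=\{0,\dots,S-1\}$. They impose $m$ integer constraints, each of which fixes the sum of $d_c$ states, and each neuron takes part in $d_p$ constraints. The constraint sums have at most $(d_cS)^m$ joint values. Some value is therefore shared by exponentially many states whenever

$$S^{\,n/m-1}>d_c. \tag{1}$$

This leaves open the true number of patterns, the number of levels a neuron needs, and what the network can store with fewer levels.

Later work added learning rules and stronger error correction to memories defined by linear constraints [4]–[6]. Chaudhuri and Fiete [7] obtained exponential capacity with binary neurons and more elaborate constraint nodes. These works give lower bounds on the number of patterns. To our knowledge, no matching converse was known for the memory of [1].

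When $S=2$ and all constraint sums equal a constant fixed in advance, the patterns are the solutions of a regular occupation problem [8]. Moore [9] and Panagiotou and Pasch [10] analyzed such problems by the second moment method, which Rathi [11] had applied to LDPC codes. Our problem has two further difficulties. The overlap of two patterns is described by about $S^2$ parameters. Also, the designer may pick the best of exponentially many vectors of constraint sums after seeing the graph.

In this paper we show that on a random regular graph with $3\le d_p<d_c$, the capacity is governed by

$$\Lambda=\max\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{x\in\mathcal S}f(x)e^{-ix\theta}\Big|^{d_c}d\theta\ :\ f\ge0,\ \ \sum_{x\in\mathcal S}f(x)^{d_p/(d_p-1)}=1\right\}.$$

With high probability, no choice of constraint sums gives more than $\Lambda^me^{o(n)}$ patterns. For even $d_c$, and outside an explicit finite set of parameters, this number is achieved. The result covers every case of (1) with even $d_c$, including the choice $m=n/2$ made in [1]. When only point masses attain $\Lambda$, the memory holds a bounded number of patterns, however many neurons it has.

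Two ideas come from earlier work. Galanis, Štefankovič and Vigoda [12] used the multiplicativity of matrix norms to control second moments of spin systems on random bipartite graphs. We use a multilinear version for moments of all orders. Inequalities like the one defining $\Lambda$, and their tensorization, also arise for additive energies of subsets of discrete cubes [13]–[16], where Kovač [14] settled the case $S=2$. Our main new ingredient is a proof, for general $S$ under the restrictions above, that an extremal function is symmetric when $\Lambda>1$. This is what makes the two bounds meet.

## II. THE STORAGE AND RECALL MODEL

We fix $S\ge2$ and $3\le d_p<d_c$, and abbreviate

$$d=d_p,\qquad k=d_c,\qquad y=\frac kd=\frac nm,\qquad p=\frac d{d-1}.$$

Let $H$ be uniformly distributed over the $m\times n$ zero-one matrices with $d$ ones in each column and $k$ in each row. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$ with $km=dn$. Logarithms are natural, and $\mathrm{Ent}$ denotes Shannon entropy.

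For $b\in\mathbb Z^m$, the stored patterns are the vectors $x\in\mathcal S^n$ with $Hx=b$. Let $Z(b)$ be their number. Recall starts from a noisy pattern $x+z$ and alternates two steps [1].

- *Forward iteration:* the constraint neurons compute the signs of $b-H(x+z)=-Hz$.
- *Backward iteration:* the pattern neurons sum the signs they receive, and selected neurons move one level in the indicated direction.

The feedback depends on $z$ and not on $x$ or $b$. The error-correction guarantees of [1] thus apply equally to all solutions for all $b$, as do those of expander decoders that correct linearly many errors [17]. Accordingly, the capacity of the network is

$$C(H)=\max_b Z(b).$$

We use the following standard expansion property.

**Theorem 1** (see [1, Theorem 1]): For $\beta<1-1/d$ there is $\alpha>0$ such that w.h.p. every nonempty set $T$ of fewer than $\alpha n$ pattern neurons has more than $\beta d|T|$ neighboring constraints.

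With $\beta=0.6$, every such $T$ meets some constraint exactly once. Hence w.h.p., for every $b$, distinct patterns differ in at least $\alpha n$ coordinates.

We compute in the configuration model. Each pattern neuron has $d$ half-edges, each constraint has $k$ slots, and a uniformly random bijection matches half-edges to slots. The entries of $H$ count the resulting edges. The probability that $H$ is a zero-one matrix is bounded away from zero, and conditionally on this event $H$ is uniform [18]. Statements that hold w.h.p. in this model therefore hold w.h.p. in ours.

## III. ANALYSIS OF THE CAPACITY

We first state the results and prove the upper bounds. We then show that a symmetric extremal function gives a matching lower bound, and prove that such a function exists.

### A. Number of Patterns

For $f:\mathcal S\to\mathbb R$, let $\hat f(\theta)=\sum_xf(x)e^{-ix\theta}$ and $\tilde f(x)=f(S-1-x)$. We call $f$ *symmetric* if $f=\tilde f$. An integral without limits denotes the average over $\theta\in[-\pi,\pi]$, and norms of $\hat f$ refer to this average. The classical Hausdorff–Young inequality gives $\|\hat f\|_d\le\|f\|_p$.

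**Definition 1:** For $q>1$, let $\Lambda_q$ be the maximum of $\int|\hat f|^k$ over $f:\mathcal S\to[0,\infty)$ with $\|f\|_q=1$. Put $\Lambda=\Lambda_p$. A function attaining $\Lambda$ is an *extremal*.

A point mass shows that $\Lambda\ge1$. We also have

$$\Lambda\ge S^{y-1}/\sqrt k. \tag{2}$$

To see this, take $f$ constant. Then $\int|\hat f|^k\ge\max_v f^{*k}(v)=S^y\rho$, where $\rho$ is the largest atom of a sum of $k$ independent uniform elements of $\mathcal S$. Adding an independent uniform variable on $[0,1]$ to this sum gives a density bounded by $\rho$, with variance at most $kS^2/12$. Any density bounded by $\rho$ has variance at least $1/(12\rho^2)$, so $\rho\ge1/(S\sqrt k)$.

**Theorem 2** (capacity formula): For every $\delta>0$, w.h.p. $C(H)\le\Lambda^me^{\delta n}$. Suppose in addition that $k$ is even and that at least one of the following holds:

- (a) $S=2$;
- (b) $S$ is odd and $k\ge2d$;
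- (c) $S^{y-1}\ge\min\{k,\,e\sqrt k\}$;
- (d) $k\ge4d$;
- (e) $d\ge576$.

Then

$$\frac1m\log C(H)\longrightarrow\log\Lambda\quad\text{in probability.}$$

Under these conditions, if $\Lambda>1$, the limit is achieved by a vector $b$ that equals $k(S-1)/2$ in all but $O(\sqrt{n\log n})$ coordinates.

Condition (1) implies (c). Only finitely many triples $(S,d,k)$ violate all of (c), (d) and (e).

**Theorem 3** (capacity collapse): Let $k$ have either parity, and suppose that every extremal is a point mass. Then there is a constant $L=L(S,d,k)$ such that w.h.p. $C(H)\le L$.

### B. The Converse

**Lemma 1:** For $t\ge1$, $v\in\mathbb Z^t$ and nonnegative functions $w_1,\dots,w_k$ on $\mathcal S^t$,

$$(w_1*\dots*w_k)(v)\le\Lambda_q^t\prod_i\|w_i\|_q.$$

*Proof:* For $t=1$, Fourier inversion and Hölder's inequality bound the left side by $\prod_i\|\hat w_i\|_k\le\Lambda_q\prod_i\|w_i\|_q$. For $t>1$, apply this bound to the sum over last coordinates. What remains is $\Lambda_q$ times a convolution of the functions $u\mapsto\|w_i(u,\cdot)\|_q$ on $\mathcal S^{t-1}$. These have $q$-norms $\|w_i\|_q$, so induction applies. ∎

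A $t$-tuple of patterns assigns a symbol of $\mathcal S^t$ to each neuron. Its *type* is the empirical distribution of these $n$ symbols.

**Lemma 2:** For every $b$, $t$, $q$ and type $\pi$, the expected number of $t$-tuples of solutions of $Hx=b$ with type $\pi$ is at most

$$(dn+1)^{S^t}\,\Lambda_q^{tm}\,\exp\!\big(-dn(1/p-1/q)\,\mathrm{Ent}(\pi)\big).$$

*Proof:* At most $e^{n\mathrm{Ent}(\pi)}$ tuples have type $\pi$. Fix one. The symbols arriving at the slots form a uniformly random word of length $dn$ and type $\pi$. There are at least $(dn+1)^{-S^t}e^{dn\mathrm{Ent}(\pi)}$ such words [19].

Put $w=\pi^{1/q}$, so that $\|w\|_q=1$, and weight each word by the product of $w$ over its letters. By Lemma 1, the words satisfying all $m$ constraints have total weight at most $\Lambda_q^{tm}$. Each word of type $\pi$ has weight $e^{-dn\mathrm{Ent}(\pi)/q}$. Hence at most $\Lambda_q^{tm}e^{dn\mathrm{Ent}(\pi)/q}$ of them satisfy the constraints. Combining the three counts and using $d-1=d/p$ gives the bound. ∎

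Taking $q=p$ and summing over types, we obtain

$$\mathbb E\,Z(b)^t\le(dn+1)^{2S^t}\Lambda^{tm}\quad\text{for every }b. \tag{3}$$

Only vectors $b\in\{0,\dots,k(S-1)\}^m$ can have solutions. Markov's inequality therefore gives

$$\Pr\big[C(H)>\Lambda^me^{\delta n}\big]\le(kS)^m(dn+1)^{2S^t}e^{-t\delta n}.$$

This tends to zero for a sufficiently large fixed $t$, which proves the first assertion of Theorem 2.

*Proof of Theorem 3:* We first show that $\Lambda_q=1$ for some $q>p$. Scale a nonnegative $f$ so that its largest value is 1, and let $\eta$ be the sum of its other values. For small $\eta$ we have $\int|\hat f|^k\le1+O(\eta^2)$, because the linear term integrates to zero. Uniformly in $q\in[p,7/4]$, we also have $\|f\|_q^k\ge1+(\eta/S)^{7/4}$. Thus $\|\hat f\|_k\le\|f\|_q$ for all these $q$ when $\eta$ is below some $\eta_0>0$. On the compact set where $\eta\ge\eta_0$, the inequality is strict at $q=p$ by hypothesis. It therefore persists for some $q>p$.

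Choose $h_0$ with $d(1/p-1/q)h_0>\log(kS)+1$. Apply Lemma 2 and take a union bound over $b$ and $\pi$. For any fixed $t$, w.h.p. every $t$-tuple of solutions with a common $b$ has a type of entropy at most $h_0$.

Consider such a tuple of distinct patterns, with type $\pi$. Put $A=e^{2h_0/\alpha}$, and call $u\in\mathcal S^t$ heavy if $\pi(u)\ge1/A$. There are at most $A$ heavy symbols. By Markov's inequality for $\log(1/\pi(u))$, the other symbols have total mass at most $\alpha/2$.

By Theorem 1, any two of the patterns differ on at least $\alpha n$ neurons. They therefore differ on a neuron carrying a heavy symbol. The map $i\mapsto(u_i)_{u\text{ heavy}}$ is thus injective on $\{1,\dots,t\}$, and $t\le S^A$. Taking $t=\lfloor S^A\rfloor+1$ proves the theorem with $L=S^A$. ∎

### C. Achievability

**Lemma 3:** Let $k$ be even, and suppose that some extremal $f$ is symmetric and positive on $\mathcal S$. Then w.h.p. there is a vector $b$ with

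$$Z(b)\ge\Lambda^me^{-O(\sqrt{n\log n})}$$

that equals $b_0=k(S-1)/2$ in all but $O(\sqrt{n\log n})$ coordinates.

*Proof:* By symmetry, $e^{i(S-1)\theta/2}\hat f(\theta)$ is real. Since $k$ is even, $f^{*k}(b_0)=\int|\hat f|^k=\Lambda$. Define a distribution on the words $u\in\mathcal S^k$ with sum $b_0$ by

$$P(u)=\Lambda^{-1}\prod_i f(u_i).$$

By Lemma 1, $f$ maximizes $g^{*k}(b_0)$ over $g\ge0$ with $\|g\|_p=1$. The Lagrange condition is $f^{*(k-1)}(b_0-x)=\Lambda f(x)^{p-1}$. Hence every coordinate of $P$ has law $\mu=f^p$, and

$$\mathrm{Ent}(P)=\log\Lambda+(k/p)\,\mathrm{Ent}(\mu). \tag{4}$$

Choose a type $\pi$ with $|n\pi(x)-n\mu(x)|\le1$ for all $x$, and put $N_u=\lfloor mP(u)\rfloor-d$. Taking $N_u$ copies of each word $u$ uses each symbol $x$ at most $dn\mu(x)-d\le dn\pi(x)$ times. Reserve the first $\sum_uN_u$ constraints for these words, in any order. Fill the remaining $O(1)$ constraints in a fixed way so that the whole slot word has type $\pi$. The resulting vector $b^\circ$ of constraint sums is deterministic and equals $b_0$ outside $O(1)$ coordinates.

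Counting as in Lemma 2 and using Stirling's formula,

$$\log\mathbb EZ(b^\circ)\ge n\,\mathrm{Ent}(\mu)+m\,\mathrm{Ent}(P)-dn\,\mathrm{Ent}(\mu)-O(\log n).$$

By (4), the right side is $m\log\Lambda-O(\log n)$. Together with (3) for $t=2$, the Paley–Zygmund inequality shows that the event $\mathcal A=\{Z(b^\circ)\ge\frac12\mathbb EZ(b^\circ)\}$ has probability at least $n^{-O(1)}$.

For a uniform permutation of $N$ objects and any event $\mathcal A$, the Hamming distance to $\mathcal A$ satisfies [20, Theorem 5.1]

$$\Pr[\mathcal A]\cdot\Pr[\text{distance}\ge s]\le e^{-s^2/(16N)}.$$

So w.h.p. $H$ differs in at most $s=O(\sqrt{n\log n})$ rows from a matrix $H'$ in $\mathcal A$. On the solutions of $H'x=b^\circ$, the vector $Hx$ agrees with $b^\circ$ outside these rows and takes at most $(kS)^s$ values. Its most frequent value is the required $b$. ∎

### D. Symmetry of the Extremals

In Lemmas 4–6, $k=2\ell$ is even and we assume that some extremal is not a point mass.

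We use Gabriel's rearrangement theorem [21], [22, Ch. X]. If finitely many numbers $a_1\ge a_2\ge\dots\ge0$ are placed at distinct integers to form a function $f$, then for even $k$ the value of $\int|\hat f|^k$ is largest when they are placed at $0,1,-1,2,-2,\dots$ in that order.

After a translation, we may therefore fix an extremal $f$ on $\mathcal S$ that is arranged in this way and is not a point mass. In particular, $f$ is unimodal. Let $\mu_1\ge\mu_2\ge\dots\ge\mu_S$ be the values of the probability distribution $\mu=f^p$.

Let $\mathcal R=\{u\in\mathcal S^k:u_1+\dots+u_\ell=u_{\ell+1}+\dots+u_k\}$. For real functions $g,\eta$ on $\mathcal S$, put

$$\langle g,\eta\rangle=\frac1\Lambda\int|\hat f|^{k-2}\,\hat g\,\overline{\hat\eta}=\frac1\Lambda\sum_{u\in\mathcal R}g(u_1)\,\eta(u_k)\prod_{1<i<k}f(u_i).$$

This form is real, symmetric and positive semidefinite. Reflection preserves the modulus of a Fourier transform, so $\langle\tilde g,\tilde\eta\rangle=\langle g,\eta\rangle$.

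**Lemma 4:** The function $f$ is positive on $\mathcal S$, and for every real $\eta$ on $\mathcal S$,

$$\langle f,\eta\rangle=\sum_xf(x)^{p-1}\eta(x). \tag{5}$$

If $\langle f,\eta\rangle=0$, then

$$\langle\eta,\eta\rangle\le\frac pk\sum_xf(x)^{p-2}\eta(x)^2. \tag{6}$$

Finally, for real $0<j\le k-1$,

$$\Lambda\le\mu_1^{-(k-j)/d}\int|\hat f|^j. \tag{7}$$

*Proof:* For real $g$ we have $\int|\hat g|^k=\sum_{u\in\mathcal R}\prod_ig(u_i)$, which does not decrease when $g$ is replaced by $|g|$. Hence

$$\sum_{u\in\mathcal R}\prod_i(f+\tau\eta)(u_i)\le\Lambda\|f+\tau\eta\|_p^k \tag{8}$$

for all real $\tau$, with equality at $\tau=0$. Comparing first derivatives gives (5).

The function $f$ is positive at two adjacent points $z,z+1$. Suppose that $f(x)>0$ and that $x'\in\mathcal S$ is adjacent to $x$. Since $k\ge4$, some word of $\mathcal R$ has $u_1=x$, $u_k=x'$ and all other letters in $\{z,z+1\}$. Taking $\eta$ to be the point mass at $x'$ in (5) gives $f(x')>0$. Thus $f$ is positive everywhere.

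To prove (6), choose $X\in\mathcal R$ with probability $\Lambda^{-1}\prod_if(X_i)$. By (5), each $X_i$ has law $\mu$. Put

$$\phi=\eta/f,\qquad V=\sum_x f^{p-2}\eta^2=\mathbb E\phi(X_1)^2,\qquad U=\sum_{i\le\ell}\phi(X_i),\qquad W=\sum_{i>\ell}\phi(X_i).$$

Since $\sum f^{p-1}\eta=0$, comparing second derivatives in (8) gives

$$\sum_{i\ne i'}\mathbb E\,\phi(X_i)\phi(X_{i'})\le k(p-1)V.$$

Equivalently, $\mathbb E(U+W)^2\le kpV$. Therefore

$$k^2\langle\eta,\eta\rangle=4\,\mathbb E\,UW\le\mathbb E(U+W)^2\le kpV,$$

which is (6).

Finally, take $\eta$ in (5) to be the point mass at the peak of $f$. This gives $\Lambda\mu_1^{1/d}\le\int|\hat f|^{k-1}$. By Hölder's inequality, the right side is at most $\big(\int|\hat f|^j\big)^{1/(k-j)}\Lambda^{1-1/(k-j)}$. Rearranging gives (7). ∎

The next lemma is the main step. Inequality (6) forces an asymmetric extremal to be far from its reflection, and Gabriel's ordering allows this only if $\mu$ has a large atom.

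**Lemma 5:** If $f$ is not symmetric, then $\mu_1>1-1/y$ and

$$\Lambda\le\mu_1^{1-y}<\Big(1+\frac1{y-1}\Big)^{y-1}<e. \tag{9}$$

If in addition $S$ is odd, then $y<2$.

*Proof:* Define

$$h=\frac{f^{p-1}+\tilde f^{p-1}}{f^{p-2}+\tilde f^{p-2}},\qquad Q=\langle f,h\rangle,\qquad M=\langle f,\tilde f\rangle.$$

Since $h$ is symmetric, $\langle\tilde f,h\rangle=Q$. Using (5) and averaging each sum with its reflection,

$$Q=\tfrac12\sum_x h\,(f^{p-1}+\tilde f^{p-1})=\tfrac12\sum_x h^2(f^{p-2}+\tilde f^{p-2})=\sum_x f^{p-2}h^2.$$

Write $r=f(x)$ and $s=\tilde f(x)$. From $1=\frac12\sum_x(r^p+s^p)$ we obtain

$$1-Q=\frac12\sum_x\frac{(r-s)^2}{r^{2-p}+s^{2-p}},\qquad 1-M=\frac12\sum_x(r-s)(r^{p-1}-s^{p-1}). \tag{10}$$

As $f\ne\tilde f$, both $Q$ and $M$ lie in $(0,1)$.

Let $\eta=h-Qf$. Then

$$\langle f,\eta\rangle=0,\qquad \sum_x f^{p-2}\eta^2=Q(1-Q),\qquad \langle\eta,\tilde f-Mf\rangle=Q(1-M).$$

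The vector $\tilde f-Mf$ has squared length $1-M^2$ in our form. The Cauchy–Schwarz inequality and (6) give $Q^2(1-M)^2\le(1-M^2)\frac pkQ(1-Q)$. Hence

$$Q(1-M)<\frac{2p}k(1-Q). \tag{11}$$

Next put $A=r^{p-1}$ and $B=s^{p-1}$, so that $r=A^{d-1}$ and $r^{2-p}=A^{d-2}$. The function $\tau^{d-2}$ is convex, so the trapezoid bound gives

$$|r-s|=|A^{d-1}-B^{d-1}|\le\frac{d-1}2\,|A-B|\,(A^{d-2}+B^{d-2}).$$

Comparing the two sums in (10) term by term yields $1-Q\le\frac{d-1}2(1-M)$. With (11), this shows that

$$Q<\frac{p(d-1)}k=\frac1y. \tag{12}$$

We now bound $Q$ from below. For $r\ge s$,

$$\frac{(r-s)^2}{r^{2-p}+s^{2-p}}\le(r-s)r^{p-1}\le r^p-s^p.$$

Thus $1-Q\le\frac12\sum_x|\mu(x)-\tilde\mu(x)|$. In Gabriel's ordering, reflection exchanges values of consecutive rank. The last expression is therefore

$$(\mu_1-\mu_2)+(\mu_3-\mu_4)+\dots\le\mu_1\qquad\text{for even }S,$$

$$(\mu_2-\mu_3)+(\mu_4-\mu_5)+\dots\le\mu_2\le\tfrac12\qquad\text{for odd }S.$$

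By (12), $\mu_1>1-1/y$ in both cases, and $y<2$ in the second. Finally, (9) follows from (7) with $j=d$, because $\int|\hat f|^d\le1$. ∎

It remains to treat $1<\Lambda<e$. For this we improve on the bound $\int|\hat f|^d\le1$. As in [16], we deal separately with functions near a point mass and use the sharp inequality on the real line for the others.

**Lemma 6:** Let $Y=\max\{y,4\}$, and suppose that $d\ge25Y$. Whether or not $f$ is symmetric,

$$\Lambda\le4.4\sqrt{Y/d}\;\mu_1^{1-y}.$$

*Proof:* Put $\varepsilon=1-\mu_1>0$ and $\kappa=\varepsilon/\mu_1$. We first bound $\varepsilon$ from below.

Translate $f$ so that its peak is at 0, and write $\hat f=\mu_1^{1/p}+G$. Then $\int G=0$. For $j=2y\in(2,d]$, Hausdorff–Young gives $\|G\|_j\le\|G\|_d\le\varepsilon^{1/p}$.

Let $\Phi(\tau)=\int|\mu_1^{1/p}+\tau G|^j$. Then $\Phi'(0)=0$, and Hölder's inequality gives $\Phi''\le j(j-1)\Phi^{1-2/j}\|G\|_j^2$. Consequently $(\Phi^{2/j})''\le2(j-1)\|G\|_j^2$. Integrating twice,

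$$\|\hat f\|_j^2\le\mu_1^{2/p}\big(1+(j-1)\kappa^{2/p}\big).$$

Substituting in (7) gives $1\le\Lambda^{2/j}\le\mu_1\big(1+(j-1)\kappa^{2/p}\big)$. Since $1/\mu_1=1+\kappa$, it follows that

$$1/\kappa\le(2y-1)^{d/(d-2)}.$$

The hypothesis on $d$ gives $(2Y-1)^{2/(d-2)}\le7^{1/49}<1.05$. Therefore

$$1/\varepsilon=1+1/\kappa<2.1\,Y. \tag{13}$$

Beckner's inequality [23] states that for complex $F\in L^p(\mathbb R)$, with $\hat F(\theta)=\int_{\mathbb R}F(u)e^{-iu\theta}du$,

$$\frac1{2\pi}\int_{\mathbb R}|\hat F|^d\,d\theta\le\sqrt{p^{d-1}/d}\;\|F\|_p^d\le\sqrt{e/d}\;\|F\|_p^d.$$

For $\omega\in[-\pi,\pi]$, we apply it to

$$F_\omega=\frac12\sum_xf(x)e^{-i\omega x}\,\mathbf 1_{[x-1,x+1)},\qquad \hat F_\omega(\theta)=\hat f(\theta+\omega)\,\frac{\sin\theta}\theta.$$

On $[x,x+1)$, with $r=f(x)$ and $s=f(x+1)$, we have $|F_\omega|^2=(\frac{r+s}2)^2-rs\sin^2(\omega/2)$. If $r+s>0$, then $rs(\frac{r+s}2)^{p-2}\ge\min(r,s)^p$. Concavity of $\tau^{p/2}$ and convexity of $\tau^p$ now give

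$$|F_\omega|^p\le\frac{r^p+s^p}2-\frac12\min(r,s)^p\sin^2(\omega/2).$$

Since $\mu$ is unimodal, $\sum_x\min(\mu(x),\mu(x+1))=\varepsilon$. Hence

$$\|F_\omega\|_p^d\le\Big(1-\frac\varepsilon2\sin^2\frac\omega2\Big)^{d-1}\le\exp\Big(-\frac{(d-1)\varepsilon\omega^2}{2\pi^2}\Big).$$

Averaging Beckner's inequality over $\omega$ yields

$$\Big(\int|\hat f|^d\Big)\cdot\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\sin\theta}\theta\Big|^dd\theta\le\sqrt{\frac ed}\,\sqrt{\frac\pi{2(d-1)\varepsilon}}.$$

By $\sin\theta/\theta\ge1-\theta^2/6$ and Wallis' bound, the integral over $\mathbb R$ is at least $\sqrt6\int_{-\pi/2}^{\pi/2}\cos^{2d+1}u\,du\ge\sqrt{6\pi/(d+1)}$. Using (13) and $d\ge100$, we conclude that

$$\int|\hat f|^d\le\pi\sqrt{\frac e3}\,\sqrt{\frac{d+1}{d(d-1)\varepsilon}}\le4.4\sqrt{\frac Yd}.$$

Now apply (7) with $j=d$. ∎

*Proof of Theorem 2:* The upper bound was proved in Section III-B. If $\Lambda=1$, the lower bound is trivial. Let $\Lambda>1$, so that no extremal is a point mass. By Lemma 3, it suffices to find a positive symmetric extremal.

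(a) For $S=2$, Kovač [14, Theorem 1] proved that

$$\|\hat g\|_k\le\|g\|_{q_0}\quad\text{for all }g\ge0,\qquad q_0=k\Big/\log_2\binom k{k/2}, \tag{14}$$

with equality for constant $g$. Since $\Lambda>1$, we have $p>q_0$. Constants then also maximize $\|g\|_{q_0}/\|g\|_p$, so the normalized constant function is an extremal.

In the remaining cases let $S\ge3$. Suppose, for a contradiction, that the positive extremal $f$ of Lemma 4 is not symmetric.

(b) This contradicts the last assertion of Lemma 5.

(c) If $S^{y-1}\ge e\sqrt k$, then (2) contradicts (9). Otherwise $k\le S^{y-1}<e\sqrt k$, so $k\in\{4,6\}$ and $y\le2$. Then (2) gives $\Lambda\ge2$, while (9) gives $\Lambda<2$.

(d) Here $y\ge4$, and by (b) we may assume that $S\ge4$. From (2) and (9),

$$4^{y-1}/\sqrt{yd}\le\Lambda<e.$$

Thus $d>16^{y-1}/(e^2y)\ge25y$. Lemma 6 and (9) give $\Lambda<12\sqrt{y/d}$. It follows that $4^{y-1}<12y$, which is false for $y\ge4$.

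(e) By (d) we may assume that $y<4$. Lemma 6 and (9) then give $\Lambda<24/\sqrt d\le1$, a contradiction. ∎

### E. Choice of Parameters

We can now determine, up to a constant factor, how many levels a neuron needs.

**Theorem 4:** Fix the ratio $y=n/m>1$, and let $k$ have either parity.

1. If $S^{y-1}>1.2\sqrt k$, then $C(H)$ is exponential in $n$ for every $H$.
2. There is $c=c(y)>0$ such that, if $S^{y-1}\le c\sqrt k$, then w.h.p. $C(H)$ is bounded independently of $n$. For $y=2$ one can take $c=1/13$.

*Proof:* The first part is the usual entropy form of the pigeonhole argument. Let $X$ be uniform on $\mathcal S^n$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$ [19]. Each entry of $HX$ therefore has entropy at most $\log(1.2S\sqrt k)$, and

$$\log C(H)\ge\mathrm{Ent}(X\mid HX)\ge m\log\frac{S^{y-1}}{1.2\sqrt k}.$$

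For the second part, note that $S\ge2$, so a small $c$ forces $d$ to be large. Let $k$ be even, and suppose that some extremal is not a point mass. Since $\mu_1\ge1/S$, Lemma 6 gives

$$1\le\Lambda\le4.4\sqrt{Y/d}\;S^{y-1}\le4.4\,c\sqrt{yY}.$$

This is false for small $c$. In particular it is false for $y=2$ and $c=1/13$, where $d\ge338$ automatically. So Theorem 3 applies.

For odd $k$, run the same argument with $k+1$ in place of $k$. This multiplies $S^{y-1}$ by $S^{1/d}$, which is bounded in terms of $y$ when $S^{y-1}\le\sqrt k$. For small $c$, every nonnegative $g$ with at least two nonzero values then satisfies $\|\hat g\|_k\le\|\hat g\|_{k+1}<\|g\|_p$. Again Theorem 3 applies. ∎

These results give the following design rules.

- At a fixed ratio $m/n$, the number of levels needed for exponential capacity is of order $d_c^{\,m/(2(n-m))}$. This is the square root of the number required by (1).
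- Below a constant multiple of that number, no choice of $b$ gives more than a bounded number of patterns.
- Under the conditions of Theorem 2 with $\Lambda>1$, almost all constraint sums can be set to the midpoint $d_c(S-1)/2$ without lowering the exponent.

## IV. A WORKED EXAMPLE

The simulations in [1] use $d_p=5$ and $d_c=10$, so that $m=n/2$ and $p=5/4$. Condition (1) asks for eleven levels, and the entropy bound of Theorem 4 asks for four.

For $S=2$, the exponent in (14) is $q_0=10/\log_2 252>5/4$. Every $g\ge0$ with two nonzero values then satisfies $\|\hat g\|_{10}\le\|g\|_{q_0}<\|g\|_p$. By Theorem 3, the capacity is bounded w.h.p.

For $S=3$, case (b) of Theorem 2 applies. The constant function gives $\Lambda\ge8953/6561>1$, so there is an extremal proportional to $(u,1,u)$. Hence

$$\Lambda=\max_{u>0}\frac{1+90u^2+1260u^4+4200u^6+3150u^8+252u^{10}}{(1+2u^{5/4})^8}.$$

Numerically the maximum is about $1.408$, near $u=0.7$, which corresponds to about $2^{0.247n}$ patterns. On these graphs, three levels are necessary and sufficient for exponential capacity.

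## V. CONCLUSION

We have shown that a Hausdorff–Young constant bounds the capacity of the memory of [1] on random regular graphs with $3\le d_p<d_c$. It gives the exact exponent for even $d_c$ under the conditions of Theorem 2.

Three cases remain open. For odd $d_c$ with $\Lambda>1$, we have not determined the exact exponent. The same is true for the finitely many triples with even $d_c$ that Theorem 2 omits. When $\Lambda=1$ is also attained by a function other than a point mass, we know only that the capacity is subexponential. Finally, our lower bound is a counting argument and does not supply the neural encoder that [1] left for future work.
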